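\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Prior-Free Bounds for Learning an Unknown Network State\\ in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of stages that myopic Bayesian travelers spend away from a rest point of a repeated routing game with an unknown state. An information system publishes the edge loads, and noisy costs of the used edges only. Demand is fixed, noise is sub-Gaussian, and the state is drawn from an \emph{arbitrary} common prior on nondecreasing cost functions that are uniformly bounded and uniformly Lipschitz. A stage is an $\eps$-rest point if the loads are an $\eps$-equilibrium for the public forecast and the forecast is $\eps$-accurate on every used edge. With $m$ edges, $n$ nodes, one origin-destination pair and symmetric information, the expected number of all other stages is $\widetilde O(m^2n/\eps^2)$. On parallel networks this is tight up to a logarithm when $\eps\le 1/m$. With many origin-destination pairs the worst case is instead $\widetilde\Theta(m/\eps^3)$, once $m$ exceeds a constant multiple of $\log(1/\eps)$. Arbitrary private information adds $O(n^2B/\eps^2)$ to the upper bounds, where $B$ is the Lipschitz constant times the demand. If costs are strictly increasing, the loads converge almost surely to a rest point and the value of private information vanishes. Finally, $\widetilde O(m/\eps^2)$ measurements of unused edges make learning approximately complete with high probability.
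\end{abstract}

\textbf{keywords:} Routing games, Bayesian learning, Self-confirming equilibrium, Asymmetric information, Finite-time analysis.

\section{Introduction}\label{sec:intro}

When a bridge fails or a new road opens, travelers no longer know the travel times in their network. They rely on an information system, and the system learns only from the roads that they choose. \citet{wu2019} modeled this feedback as a repeated routing game with Bayesian updates. They proved that beliefs and loads converge to a rest point. At a rest point, travelers are in equilibrium given the public belief, and the belief is correct about the used edges, as in a self-confirming equilibrium (\citet{fudenberg1993}).

Their theorem is asymptotic and concerns a finite set of states known in advance. It does not say how many days of wrong forecasts a disruption causes, or how this number grows with the network. The authors also ask what happens when travelers have private information, and how unused edges should be measured so that learning becomes complete. In this paper, we address these questions for arbitrary priors on bounded, nondecreasing, Lipschitz cost functions (Sec.~\ref{sec:model}).

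Our work belongs to the literature on Bayesian learning in games with endogenous data. \citet{wu2021b,wu2022} extend the convergence theorem to continuous games. For a finite state set, they show that the belief in each distinguishable state eventually decays exponentially. The exponent depends on the state and on the limit, and it can be arbitrarily small. \citet{macault2022} characterize the networks in which random demand leads to learning, again with finitely many states. \citet{meigs2017} study least squares estimation of linear costs. \citet{slivkins2025} characterize when greedy play succeeds in structured bandits, with instance-dependent bounds. Finite-time rates are also known for learning rules that are designed for congestion games (\citet{vu2022,panageas2023,michou2026}). Those rules prescribe the adjustment steps, and they either observe all edges or explore deliberately. In our problem nothing can be tuned: the adjustment is dictated by the prior, and no traveler explores. We are not aware of an earlier bound for this dynamics that is uniform over priors.

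We now summarize the results. Let $N(\eps)$ be the number of stages, over the infinite horizon, that are not $\eps$-rest points. Suppose first that all travelers have the same information. The metric entropy of our class of costs is of order $m/\eps$, up to logarithms. Standard reasoning about Bayesian prediction (\citet{yang1999}) therefore suggests that $\Ex N(\eps)=\widetilde O(m/\eps^3)$, and this is true on every network. Our main result (Theorem~\ref{thm:main}) is that with a single origin-destination pair,
\[
\Ex N(\eps)=\widetilde O\big(m^2n/\eps^2\big)\qquad\text{for every prior.}
\]
This is the dependence on $\eps$ of estimating a single number. It requires no parametric form and no lower bound on the slopes of the costs, and the Lipschitz constant enters only through a logarithm.

Both bounds are sharp in the following sense (Theorem~\ref{thm:lower}). There are parallel networks on which $\Ex N(\eps)$ is at least of order $m\min\{m,1/\eps\}/\eps^2$. There are also networks with many origin-destination pairs, and as few as $O(\log(1/\eps))$ edges, on which it is at least of order $m/\eps^3$. Thus the number of origin-destination pairs, which plays no role in asymptotic convergence, changes the exponent of the best polynomial bound.

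Theorem~\ref{thm:main} also covers arbitrary private information under the common prior, at the price of an additive term $O(n^2B/\eps^2)$. If costs are strictly increasing, the dynamics converges to a rest point of the symmetric information model, and the advantage of privately informed travelers tends to zero (Theorem~\ref{thm:limit}). For Bayesian travelers, this answers the question of \citet{wu2019} about the information heterogeneity that remains at rest points. Proposition~\ref{prop:probe} gives a finite measurement budget that makes learning approximately complete.

The proof uses three classical ideas. Bayesian forecasts are calibrated (\citet{dawid1982}; see \citet{foster1997} for calibration in games). Publishing aggregate behavior removes the gain from private information, in the spirit of \citet{milgrom1982}. Two network flows can be compared along cycles, as in the sensitivity analysis of \citet{granot1985}. The main obstacle is that an edge can be abandoned and tried again any number of times, and its forecast may be wrong while it is unused. We show that time can nevertheless be divided into $O(m\log(1/\eps))$ epochs on average, in each of which the forecasts of used and unused edges are nearly consistent with one monotone cost function. We then show that, within an epoch, nearly accurate forecasts are confined to a narrow range of values, which leaves room for few errors.

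Sec.~\ref{sec:conv} proves the upper bounds. Sec.~\ref{sec:rest} treats rest points, complete learning and the lower bounds. Sec.~\ref{sec:conclude} concludes.

\section{Model}\label{sec:model}

We first describe the stage game, and then the information available to travelers. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\subsection{Routing Games}

The network is a directed graph with $n\ge2$ nodes and a set $\E$ of $m$ edges. Parallel edges are allowed. Each of finitely many origin-destination pairs has a fixed demand of non-atomic travelers, and the total demand is $D$. Routes are simple paths. Let $W$ be the set of edge load vectors induced by feasible route flows. Every $w\in W$ satisfies $0\le w_e\le D$ and $\sum_e w_e\le (n-1)D$.

A state $s$ specifies a cost function $\ell^s_e$ for each edge.
\begin{itemize}
\item[(A1)] Each $\ell_e^s:[0,D]\to[0,1]$ is nondecreasing and $\beta$-Lipschitz. We write $B=\beta D$, and we enlarge $\beta$ if necessary so that $B\geq1$.
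\end{itemize}
The set $\St$ of all such states is compact in the uniform norm. The true state is drawn once from a Borel probability measure $\theta^0$ on $\St$, and its cost functions are denoted by $\ell_e$. All probabilities and expectations include this draw.

In stage $k=1,2,\dots$, the load vector is $w^k\in W$, and the set of used edges is $\E^k=\{e: w_e^k>0\}$. The realized costs are
\[
c_e^k=\ell_e(w_e^k)+\xi_e^k .
\]
Let $(\G^k)$ be a filtration such that $\G^k$ contains the state and everything that happens before the costs of stage $k$ are realized, including $w^k$ and all earlier noise.
\begin{itemize}
\item[(A2)] $\Ex[\exp(t\xi_e^k)\mid\G^k]\le\exp(t^2/2)$ for all $e$, $k$ and $t\in\mathbb R$.
\end{itemize}
The noise may be correlated across edges, and its law may depend on the state and the loads. The unit bounds on the costs and on the scale of the noise only fix the unit of time.

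For a belief $\theta$ on $\St$, define the expected costs and the potential of \citet{beckmann1956}:
\[
\ell^\theta_e(x)=\int\ell_e^s(x)\,\theta(ds),\qquad \Phi^\theta(w)=\sum_{e}\int_0^{w_e}\ell_e^\theta(x)\,dx .
\]
The functions $\ell_e^\theta$ satisfy (A1). The Wardrop equilibrium loads for $\theta$ are the minimizers of $\Phi^\theta$ on $W$. We write $\Phi$ for the potential of the true state, and $\ell(w)=(\ell_e(w_e))_e$. If $w$ and $w+z$ lie in $[0,D]^\E$, then (A1) gives
\begin{equation}\label{eq:smooth}
\Phi^\theta(w+z)\le\Phi^\theta(w)+\ip{\ell^\theta(w)}{z}+\tfrac\beta2\|z\|_2^2 .
\end{equation}

\subsection{Information and Belief}

Let $\Hh^k$ be the public information at the start of stage $k$. The travelers of this stage form finitely many populations. Population $i$ has a given origin-destination pair, a given demand, and information $\I_i^k$ with $\Hh^k\subseteq\I_i^k\subseteq\G^k$. The populations may change between stages, and their information is otherwise unrestricted. Information is \emph{symmetric} if $\I_i^k=\Hh^k$ for all $i$ and $k$. Each stage has three steps.

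\medskip
\noindent\emph{Step 1:} Travelers play a Bayesian Wardrop equilibrium. That is, the route flows of population $i$ are $\I_i^k$-measurable, and they use only routes $r$ that minimize $\Ex[\sum_{e\in r}\ell_e(w_e^k)\mid\I_i^k]$.

\noindent\emph{Step 2:} The loads are published, and the public information becomes $\F^k=\Hh^k\vee\sigma(w^k)$. The \emph{public belief} $\theta^k$ is the conditional law of the state given $\F^k$. The \emph{forecast} of edge $e$ is
\[
p_e^k=\ell_e^{\theta^k}(w_e^k)=\Ex[\ell_e(w_e^k)\mid\F^k].
\]

\noindent\emph{Step 3:} The costs $(c_e^k)_{e\in\E^k}$ are published. The $\sigma$-field $\Hh^{k+1}$ contains $\F^k$, these costs, and possibly other public signals.
\medskip

As in \citet{wu2021a}, the equilibrium condition is the first-order condition for minimizing $\Ex\Phi(w^k)$. This is a continuous convex function on a bounded closed convex subset of $L^2$, so an equilibrium exists. Our upper bounds hold for every selection of equilibria.

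Under symmetric information, $\F^k=\Hh^k$ and $w^k$ is a Wardrop equilibrium for $\theta^k$. With a finitely supported prior, Gaussian noise and no other signals, this is the dynamics of \citet{wu2019}.

For a cost vector $p$ and a load $w\in W$, let $g(p,w)=D^{-1}\max_{u\in W}\ip{p}{w-u}$. This is the amount that the average traveler would save by moving to a shortest route.

\begin{definition}
Stage $k$ is an \emph{$\eps$-rest point} if it has the following two properties:
\begin{enumerate}
\item \emph{Equilibrium:} $g(p^k,w^k)\le\eps$.
\item \emph{Consistency:} $\Delta^k:=\max_{e\in\E^k}|\ell_e(w_e^k)-p_e^k|\le\eps$.
\end{enumerate}
The number of stages $k\geq1$ that are not $\eps$-rest points is denoted by $N(\eps)$.
\end{definition}

At an $\eps$-rest point, the average traveler can save at most $2n\eps$ in \emph{true} cost by moving to another route made of used edges. Unused edges may still be misjudged.

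\section{Convergence of Learning Dynamics}\label{sec:conv}

Throughout this section, $0<\eps\le1/2$ and $\Lambda=\log(mB/\eps)$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). The following bounds hold for every prior and every information structure of Sec.~\ref{sec:model}.
\begin{itemize}
\item[(a)] On every network,
\[
\Ex N(\eps)\le C\,\frac{m\Lambda}{\eps^3}+C\,\frac{n^2B}{\eps^2}.
\]
\item[(b)] On every network with a single origin-destination pair,
\[
\Ex N(\eps)\le C\,\frac{m^2n\,\Lambda\log(1/\eps)}{\eps^2}+C\,\frac{n^2B}{\eps^2}.
\]
\end{itemize}
Under symmetric information, the last term of each bound can be omitted.
\end{theorem}

The theorem bounds the number of bad stages and not their dates. This is unavoidable: for a suitable prior, an edge is first tried arbitrarily late and disturbs the loads again (Sec.~\ref{sec:examples}).

The proof has four parts. Firstly, we show that the loads are close to a Wardrop equilibrium of the public belief in all but a few stages. Secondly, we show that an edge makes few errors while its forecast lies in a given narrow band. These two facts prove (a). Thirdly, we divide time into epochs to control the unused edges. Finally, we show that with a single origin-destination pair, only $O(n)$ bands per edge matter in each epoch.

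\subsection{Private Information}

Let $\gamma^k=\Phi^{\theta^k}(w^k)-\min_W\Phi^{\theta^k}$. Call stage $k$ \emph{calm} if $\gamma^k\le\eps^2/(4\beta n)$. Under symmetric information, $\gamma^k=0$ and every stage is calm.

\begin{lemma}\label{lem:calm}
We have $\sum_k\Ex\gamma^k\le nD$. Hence the expected number of stages that are not calm is at most $4n^2B/\eps^2$. Every calm stage satisfies $g(p^k,w^k)\le\eps$.
\end{lemma}

\begin{proof}
Choose $\F^k$-measurable route flows whose load $u$ minimizes $\Phi^{\theta^k}$, for example the optimal flows of least norm. In stage $k+1$, every population could play its proportional share of these flows. Summing the equilibrium conditions over populations gives $\Ex\ip{\ell(w^{k+1})}{u-w^{k+1}}\ge0$. By convexity,
\[
\Ex\Phi(w^{k+1})\le\Ex\Phi(u)=\Ex\min_W\Phi^{\theta^k}=\Ex\Phi(w^k)-\Ex\gamma^k .
\]
Since $0\le\Phi\le nD$ on $W$, summing over $k$ proves the first claim. Markov's inequality gives the second.

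Suppose that $\ip{p^k}{w^k-u}>\eps D$ for some $u\in W$. We have $\|w^k-u\|_2^2\le2nD^2$. Apply \eqref{eq:smooth} with $z=t(u-w^k)$ and $t=\eps/(2nB)\le1$. This yields $\gamma^k>t\eps D-\beta t^2nD^2=\eps^2/(4\beta n)$, so the stage is not calm.
\end{proof}

\subsection{Errors Within a Band}

We call $\ell_e(w_e^k)-p_e^k$ the \emph{error} of edge $e$ in stage $k$. A \emph{test} on $e$ is a rule that decides from $\F^k$ whether to select stage $k$, and that selects only stages in which $e$ is used. The next lemma is a finite-sample form of calibration. It does not use the equilibrium condition.

\begin{lemma}\label{lem:cal}
Fix a test on $e$, an integer $M\ge1$ and a number $a>0$. The probability that the test selects at least $M$ stages, and that the errors in the first $M$ of them have a sum of absolute value at least $aM$, is at most $4\exp(-Ma^2/10)$.
\end{lemma}

\begin{proof}
The error equals $(c_e^k-p_e^k)-\xi_e^k$. By (A2) and Hoeffding's lemma,
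\[
\Ex[\exp(t(c_e^k-p_e^k))\mid\F^k]\le\exp(t^2/2+t^2/8).
\]
In a selected stage, $c_e^k-p_e^k$ is $\F^{k+1}$-measurable. Hence the product of the factors $\exp(t(c_e^k-p_e^k)-5t^2/8)$ over the selected stages is a nonnegative supermartingale for the public filtration. Apply its maximal inequality with $t=\pm2a/5$. The sum of the first $M$ selected terms $c_e^k-p_e^k$ then has absolute value at least $aM/2$ with probability at most $2\exp(-Ma^2/10)$. The same argument in the filtration $(\G^k)$ gives the bound $2\exp(-Ma^2/8)$ for the terms $\xi_e^k$.
\end{proof}

A \emph{band} is an interval $[v,v+\eps/4)$, where $v\in[0,1]$ is a multiple of $\eps/4$. There are at most $5/\eps$ bands. For each edge and each band, count the stages in which the edge is used, its forecast lies in the band, and its error exceeds $\eps$ in absolute value. Let $Y$ be the largest of these counts.

\begin{lemma}\label{lem:band}
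There is a number $Y_0\le C\Lambda/\eps^2$ such that $\Pr(Y>Y_0)\le\eps^2$ and $\Ex Y^2\le Y_0^2$.
\end{lemma}

\begin{proof}
Take the grid formed by $D$ and the multiples of $\eps/(4\beta)$ in $[0,D]$. It has at most $5B/\eps$ points. For each edge $e$, band $[v,v+\eps/4)$ and grid point $x$, define two tests. Both require that $e$ is used and that $p_e^k$ lies in the band. The first also requires $w_e^k\ge x$, and the second requires $w_e^k\le x$.

Suppose that $Y\ge2M$. Then some edge and band have $M$ errors above $\eps$ or $M$ errors below $-\eps$.

In the first case, let $x$ be the smallest grid point with $\ell_e(x)>v+3\eps/4$. Each of the $M$ stages has $\ell_e(w_e^k)>v+\eps$. Rounding its load down to the grid lowers the cost by at most $\eps/4$, so $x$ exists and $w_e^k\ge x$. The first test at $x$ therefore selects at least $M$ stages. By monotonicity, \emph{every} stage that it selects has an error above $\eps/2$.

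In the second case, let $x$ be the largest grid point with $\ell_e(x)<v-\eps/2$. In the same way, the second test at $x$ selects at least $M$ stages, and every stage that it selects has an error below $-\eps/2$.

A union bound over all the tests and Lemma~\ref{lem:cal} give
\[
\Pr(Y\ge2M)\le200\,mB\eps^{-2}\exp(-M\eps^2/40).
\]
Both claims follow from this tail bound.
\end{proof}

Summing over all edges and bands, we obtain
\begin{equation}\label{eq:crude}
\#\{k:\Delta^k>\eps\}\le 5mY/\eps .
\end{equation}
Together with Lemmas~\ref{lem:calm} and~\ref{lem:band}, this proves Theorem~\ref{thm:main}(a).

\subsection{Unused Edges}

Accurate forecasts inherit the monotonicity of the true costs. The forecast of an unused edge need not be accurate, and it can be much higher than a later forecast at a positive load. The next lemma confines such reversals.

\begin{lemma}\label{lem:epoch}
There exist an event $\Omega_0$ with $\Pr(\Omega_0)\ge1-\eps^2$, a random partition of the stages into $K$ intervals called \emph{epochs}, and a random set of \emph{exceptional} stages, with the following properties.
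\begin{itemize}
\item[(i)] $\Ex K\le Cm\log(1/\eps)$, and the expected number of exceptional stages is at most $Cm\Lambda\log(1/\eps)/\eps^2$.
\item[(ii)] On $\Omega_0$, if $j$ and $k$ lie in the same epoch, $k$ is not exceptional and $w_e^j=0<w_e^k$, then $p_e^j\le p_e^k+5\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an edge $e$, and let $M=\lceil10\eps^{-2}\log(8m/\eps^4)\rceil$.

\emph{A public upper bound on the free flow time.} Let $V^k$ be the $M$-th smallest of the forecasts $p_e^j$ with $j\le k$ and $e\in\E^j$, counted with multiplicity. Set $V^k=1$ if there are fewer than $M$ of them. The process $U^k=V^k+2\eps$ is adapted to $(\F^k)$ and nonincreasing. Let $A$ be the event that $\ell_e(0)>U^\infty:=\lim_kU^k$.

On $A$, let $v$ be the least multiple of $\eps$ that is strictly greater than $\lim_kV^k$. Then $v<\ell_e(0)-\eps$. The test ``$e$ is used and $p_e^k\le v$'' selects at least $M$ stages, and each of them has an error above $\eps$. There are at most $2/\eps$ possible values of $v$, so Lemma~\ref{lem:cal} gives $\Pr(A)\le\eps^3/m$. By Doob's inequality, $\sup_k\Pr(A\mid\F^k)\le\eps$ with probability at least $1-\eps^2/m$. Let $\Omega_0$ be the event that this holds for every edge.

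Define the bounded martingale $b^k=\Ex[\min\{\ell_e(0),U^\infty\}\mid\F^k]$. We always have $0\le b^k\le U^k$, and on $\Omega_0$,
\begin{equation}\label{eq:b}
\Ex[\ell_e(0)\mid\F^k]\le b^k+\eps\qquad\text{for all }k.
\end{equation}

\emph{Stopping times.} Let $Z^k=U^k-b^k+2\eps$, so that $2\eps\le Z^k\le3$. Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $k>\tau_i$ at which
\[
b^k-b^{\tau_i}>Z^{\tau_i}/2\qquad\text{or}\qquad U^{\tau_i}-U^k>Z^{\tau_i}/2 ,
\]
and let $\tau_{i+1}=\infty$ if there is no such $k$. At time $\infty$, each process takes its limiting value. On $\{\tau_i<\infty\}$, write
\[
\frac{Z^{\tau_{i+1}}}{Z^{\tau_i}}=1-x-y,\qquad x=\frac{b^{\tau_{i+1}}-b^{\tau_i}}{Z^{\tau_i}},\qquad y=\frac{U^{\tau_i}-U^{\tau_{i+1}}}{Z^{\tau_i}}\ge0 .
\]
We always have $\log(1-x-y)\le-x-y$. If $x>1/2$, we also have $\log(1-x-y)\le\log(1-x)\le-x-1/8$. When $\tau_{i+1}$ is finite, one of $x$ and $y$ exceeds $1/2$. Therefore
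\[
\log Z^{\tau_{i+1}}-\log Z^{\tau_i}\le-x-\tfrac18\one\{\tau_{i+1}<\infty\}.
\]
Optional stopping gives $\Ex[x\mid\F^{\tau_i}]=0$. Taking expectations and summing over $i$, we obtain
\begin{equation}\label{eq:tau}
\Ex\,\#\{i\ge1:\tau_i<\infty\}\le8\log\frac3{2\eps}.
\end{equation}

\emph{Behavior between stopping times.} Let $\mu=(U^{\tau_i}+b^{\tau_i})/2$. For $k\in[\tau_i,\tau_{i+1})$ we have $b^k\le\mu+\eps$ and $V^k\ge\mu-3\eps$. Declare a stage in this interval exceptional if $e$ is used and $p_e^k<\mu-3\eps$. The interval has fewer than $M$ such stages, because the $M$-th would make $V^k<\mu-3\eps$. If $j$ lies in the interval and $w_e^j=0$, then \eqref{eq:b} gives $p_e^j\le\mu+2\eps$ on $\Omega_0$. Hence $p_e^j\le p_e^k+5\eps$ for every stage $k$ of the interval in which $e$ is used and which is not exceptional.

Finally, let the epochs be the common refinement of the $m$ partitions, and take the union of the $m$ exceptional sets. Then (ii) holds, and (i) follows from \eqref{eq:tau}.
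\end{proof}

\subsection{A Single Origin-Destination Pair}

Call stage $k$ \emph{regular} if it is calm, it is not exceptional, and $\Delta^k\le2\eps$.

\begin{lemma}\label{lem:cycle}
Suppose that there is a single origin-destination pair. On $\Omega_0$, if $j$ and $k$ are regular stages of the same epoch and $e\in\E^j\cap\E^k$, then $|p_e^k-p_e^j|\le6n\eps$.
\end{lemma}

\begin{proof}
For every edge $f$,
\begin{equation}\label{eq:mono}
w_f^j<w_f^k\quad\Longrightarrow\quad p_f^j\le p_f^k+5\eps ,
\end{equation}
and the same holds with $j$ and $k$ exchanged. If $w_f^j=0$, this is Lemma~\ref{lem:epoch}(ii). Otherwise $f$ is used in both stages, and $p_f^j\le\ell_f(w_f^j)+2\eps\le\ell_f(w_f^k)+2\eps\le p_f^k+4\eps$.

Assume without loss of generality that $w_e^k\ge w_e^j$, and let $t=\eps/\beta$. If $w_e^k-w_e^j\le t$, the true costs differ by at most $\eps$, so the forecasts differ by at most $5\eps$. Now suppose that $w_e^k-w_e^j>t$. By \eqref{eq:mono}, it suffices to bound $p_e^k-p_e^j$ from above.

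We use flow decomposition (\citet{ahuja1993}, Sec.~3.5). A nonnegative circulation is a nonnegative combination of simple directed cycles. A nonnegative flow of value $D$ from the origin to the destination is the sum of a load in $W$ and a nonnegative circulation.

The vector $w^k-w^j$ is a signed circulation. Reverse the edges on which it is negative, decompose it into simple cycles, and restore the signs. The cycles through $e$ have total weight $w_e^k-w_e^j$. Keep only these cycles, scale their total weight down to $t$, and call their sum $z$. Each $z_f$ lies between $0$ and $w_f^k-w_f^j$. Since a simple cycle has at most $n$ edges,
\[
z_e=t,\qquad\sum_{f\ne e}|z_f|\le(n-1)t,\qquad\|z\|_2^2\le nt^2 .
\]

The vectors $w^k-z$ and $w^j+z$ are flows of value $D$ with coordinates in $[0,D]$. Each of them dominates a load in $W$. As costs are nonnegative, the potential of each is at least the minimum over $W$, under any belief. Thus \eqref{eq:smooth} gives
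\[
\ip{p^k}{z}\le\gamma^k+\tfrac12\beta nt^2,\qquad-\ip{p^j}{z}\le\gamma^j+\tfrac12\beta nt^2 .
\]
Both stages are calm, so $\ip{p^k-p^j}{z}\le t\,(n\eps+\eps/(2n))$. On the other hand, \eqref{eq:mono} gives $z_f(p_f^k-p_f^j)\ge-5\eps|z_f|$ for every $f$. Hence
\[
\ip{p^k-p^j}{z}\ge t\,(p_e^k-p_e^j)-5\eps(n-1)t .
\]
Comparing the two bounds yields $p_e^k-p_e^j\le6n\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $N'(\eps)=\#\{k:\eps<\Delta^k\le2\eps\}$ and $\Omega_1=\Omega_0\cap\{Y\le Y_0\}$.

On $\Omega_1$, fix an epoch and an edge. By Lemma~\ref{lem:cycle}, the forecasts of this edge in the regular stages that use it lie in an interval of length $6n\eps$. This interval meets at most $25n$ bands, and each band accounts for at most $Y_0$ errors of absolute value above $\eps$. Therefore, on $\Omega_1$,
\[
N'(\eps)\le25\,nmKY_0+\#\{\text{exceptional stages}\}+\#\{\text{stages that are not calm}\}.
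\]
The complement of $\Omega_1$ has probability at most $2\eps^2$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, it contributes at most $5\sqrt2\,mY_0$ to $\Ex N'(\eps)$. Lemmas~\ref{lem:calm}, \ref{lem:band} and~\ref{lem:epoch} now give
\[
\Ex N'(\eps)\le C\eps^{-2}\big(m^2n\Lambda\log(1/\eps)+n^2B\big),
\]
where the term $n^2B$ is absent under symmetric information.

Apply this bound at every scale $2^i\eps\le1/2$ with $i\geq0$. The resulting bounds decrease at least geometrically in $i$, and they cover all stages with $\eps<\Delta^k\le1/2$. By \eqref{eq:crude} at scale $1/2$, the expected number of stages with $\Delta^k>1/2$ is at most $Cm\Lambda$. Lemma~\ref{lem:calm} bounds the expected number of stages with $g(p^k,w^k)>\eps$. Adding these bounds completes the proof.
\end{proof}

\section{Rest Points Analysis}\label{sec:rest}

We first identify the limit of the dynamics when travelers have private information. Next, we show how measurements of unused edges lead to approximately complete learning. We then give the examples that establish the lower bounds.

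\subsection{Comparison with Symmetric Information}

Define the value of private information in stage $k$ as
\[
\nu^k=\Ex\min_{u\in W}\ip{\Ex[\ell(w^k)\mid\Hh^k]}{u}-\Ex\ip{\ell(w^k)}{w^k}.
\]
It is the sum, over all travelers, of what each one saves relative to her best route given the public history alone. In equilibrium, every population contributes a nonnegative amount to $\nu^k$.

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2), and suppose that the true cost functions are strictly increasing with probability 1. On every network and for every information structure, the following statements hold with probability 1:
\begin{itemize}
\item[(i)] $\theta^k$ converges weakly to a belief $\bar\theta$, and $w^k$ converges to the Wardrop equilibrium load $\bar w$ of $\bar\theta$.
\item[(ii)] $\bar\theta$ is concentrated on the states $s$ such that $\ell_e^s(\bar w_e)=\ell_e(\bar w_e)$ whenever $\bar w_e>0$.
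\end{itemize}
Moreover, $\nu^k\to0$.
\end{theorem}

Thus private information may influence which rest point is reached, but it creates no new kind of rest point. Travelers may continue to hold different beliefs, but in the limit they gain nothing from the difference.

\begin{proof}
Let $\bar\theta$ be the conditional law of the state given $\F^\infty=\bigvee_k\F^k$. Martingale convergence, applied to a countable dense set of continuous functions on $\St$, gives $\theta^k\to\bar\theta$. By (A1), $\ell^{\theta^k}_e\to\ell^{\bar\theta}_e$ and $\Phi^{\theta^k}\to\Phi^{\bar\theta}$ uniformly. Lemma~\ref{lem:calm} implies that $\gamma^k\to0$ with probability 1. Every limit point of $(w^k)$ therefore minimizes $\Phi^{\bar\theta}$. This potential is strictly convex, which proves (i).

By Theorem~\ref{thm:main}, $\Delta^k\to0$ with probability 1. Hence $\ell_e(\bar w_e)=\ell_e^{\bar\theta}(\bar w_e)$ whenever $\bar w_e>0$. Since $\bar w$ and $\bar\theta$ are $\F^\infty$-measurable, conditioning this almost sure identity on $\F^\infty$ gives (ii).

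Finally, $\ell(w^k)\to\ell(\bar w)$ boundedly, and $\Hh^k$ increases to $\F^\infty$. Therefore $\Ex[\ell(w^k)\mid\Hh^k]\to\ell^{\bar\theta}(\bar w)$ in $L^1$, and
\[
\lim_k\nu^k=\Ex\Big[\min_{u\in W}\ip{\ell^{\bar\theta}(\bar w)}{u}-\ip{\ell^{\bar\theta}(\bar w)}{\bar w}\Big]=0
\]
by (i).
\end{proof}

\subsection{Complete Learning}

A rest point can differ from the complete information equilibrium only because the free flow time of an unused edge is misjudged. \citet{wu2019} observe that learning is complete if these times are known. It is enough to measure them finitely often. A \emph{probe} of an edge $e\notin\E^k$ publishes $c_e^k=\ell_e(0)+\xi_e^k$.

\begin{proposition}\label{prop:probe}
Assume (A1) and (A2). Let $0<\eps\le1/2$, $0<\rho<1$ and $M=\lceil18\eps^{-2}\log(8m/(\eps\rho))\rceil$. Probe each edge in the first $M$ stages in which it is unused. Then Theorem~\ref{thm:main} continues to hold. Moreover, with probability at least $1-\rho$, all but at most $N(\eps)+mM$ stages satisfy
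\[
g\big(\ell(w^k),w^k\big)\le2n\eps .
\]
\end{proposition}

In those stages, the loads are an approximate Wardrop equilibrium for the true costs on the whole network. The probing rule does not depend on the prior.

\begin{proof}
Probes are public signals, so Theorem~\ref{thm:main} applies. When edge $e$ has received $M$ probes, let $\hat b_e$ be their average, truncated to $[0,1]$. Let $A$ be the event that some $\hat b_e$ is defined and differs from $\ell_e(0)$ by more than $\eps/3$. The supermartingale argument of Lemma~\ref{lem:cal} gives $\Pr(A)\le2m\exp(-M\eps^2/18)\le\eps\rho/4$. By Doob's inequality, with probability at least $1-\rho$, the event $A$ does not occur and $\sup_k\Pr(A\mid\F^k)\le\eps/3$.

Suppose that this is so. At most $mM$ stages contain a probe. In any other stage $k$, each unused edge has already received $M$ probes, and
\[
|p_e^k-\ell_e(0)|\le\Ex\big[|\ell_e(0)-\hat b_e|\bigm|\F^k\big]+|\hat b_e-\ell_e(0)|\le\eps .
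\]
If the stage is also an $\eps$-rest point, then every edge has an error of absolute value at most $\eps$. Hence $g(\ell(w^k),w^k)\le\eps+2(n-1)\eps$.
\end{proof}

\subsection{Examples and Discussion}\label{sec:examples}

The following examples have finitely many states, independent standard Gaussian noise, symmetric information and no additional public signals. Some of their edges have constant costs, which (A1) allows.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $0<\eps\le1/16$. In each case below, there is a network with $m$ edges, a finitely supported prior satisfying (A1) with $B\le(m/\eps)^C$, and an equilibrium play with the stated property.
\begin{itemize}
\item[(a)] The network consists of parallel edges, and
\[
\Ex N(\eps)\ge c\,\frac{m\min\{m,1/\eps\}\log(m/\eps)}{\eps^2}.
\]
\item[(b)] Provided that $m\ge C\log(1/\eps)$, the network has $O(\log(m/\eps))$ origin-destination pairs, and
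\[
\Ex N(\eps)\ge c\,\frac{m\log(m/\eps)}{\eps^3}.
\]
\end{itemize}
\end{theorem}

In these examples, $\Lambda\le C\log(m/\eps)$. Under symmetric information, part (a) therefore matches Theorem~\ref{thm:main} on parallel networks up to a factor $\log(1/\eps)$, and part (b) matches Theorem~\ref{thm:main}(a) up to a constant. In particular, no bound of the form $\mathrm{poly}(m,\log B)\,\eps^{-\alpha}$ with $\alpha<3$ holds on all networks.

Both examples lower the equilibrium cost through a sequence of levels. At each level, many edges must carry out a new noisy search for the corresponding load (compare \citet{karp2007}). We construct these edges first.

\paragraph{Staircase edges.} Let $1\le h\le m$ and $1\le L\le1/(16\eps)$ be integers. Set
\[
\delta=\eps/m,\qquad R=\lceil m/\eps\rceil^{C_1},\qquad T_0=\lceil160\,\delta^{-2}\log R\rceil,\qquad a_i=\tfrac12-4i\eps\quad(1\le i\le L),
\]
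where $C_1$ is a sufficiently large absolute integer. Note that $a_L\ge1/4$.

Split $[0,1/(2h)]$ into $2L+1$ equal closed intervals. Let $I_1,\dots,I_L$ be the second, fourth, \dots\ of them, counted from the right. Split each $I_i$ into $R$ equal cells, and choose one cell $H_i$ uniformly at random, independently over $i$. A \emph{staircase edge} has the following cost function. On $I_i$, the cost is $a_i+\delta-3\eps$ to the left of $H_i$, is $a_i+\delta$ to the right of $H_i$, and is linear on $H_i$. The cost is $0$ at load $0$, is $1$ at loads of at least $1/(2h)$, and is linear on the remaining intervals. It is nondecreasing and $6mLR$-Lipschitz.

Take $h$ independent staircase edges. Suppose that in stage $k$ each of them carries the load at which its forecast equals a given \emph{level} $\lambda^k\in(0,1)$. Every cell keeps a positive posterior probability, so this load is unique and lies in $(0,1/(2h))$.

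We say that the sequence $(\lambda^k)$ \emph{dwells at $i$} if there is a stage $k_i$ such that, among the stages $k\le k_i$:
\begin{itemize}
\item[(D1)] all have $\lambda^k\ge a_i$;
\item[(D2)] at most $\sqrt R$ have $\lambda^k<a_i+\delta$;
\item[(D3)] at least $T_0$ have $\lambda^k\le a_i+\delta/2$.
\end{itemize}

\begin{lemma}\label{lem:stair}
If a deterministic level sequence dwells at every $i\le L$, then the expected number of stages with $\Delta^k>\eps$ is at least $hL\log R/(72\eps^2)$.
\end{lemma}

\begin{proof}
Let $\mathcal D_i$ be the set of stages counted in (D2). These sets are disjoint for different $i$. Fix $i$ and one staircase edge. In the stages of $\mathcal D_i$, its load lies in the interior of $I_i$. In the other stages up to $k_i$, its cost at its load does not depend on $H_i$. The likelihood of each observation involves at most one of the random cells, so these cells remain independent under the posterior. Consequently, each load of this edge in $\mathcal D_i$ is a function of its earlier observations in $\mathcal D_i$.

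Let $A$ be the event that some load in $\mathcal D_i$ lies in the interior of $H_i$. For each cell, consider the two tests that select the stages in (D3) whose load is weakly to the left, respectively to the right, of that cell. If $A$ fails, one of the two tests of $H_i$ selects at least $T_0/2$ stages. All the errors that it selects have the same sign and absolute value at least $\delta/2$. By Lemma~\ref{lem:cal},
\[
\Pr(A^c)\le8R\exp(-T_0\delta^2/80)\le8/R\le1/2 .
\]

Let $\mathbb Q$ be the law under which $H_i$ is uniform and the observations in $\mathcal D_i$ are independent $N(a_i+\delta,1)$ variables, independent of $H_i$. The loads are the same functions of the observations as before. By (D2), $\mathbb Q(A)\le R^{-1/2}$.

Call a stage of $\mathcal D_i$ \emph{low} if the true cost is $a_i+\delta-3\eps$, and let $\pi_k$ be the probability that stage $k$ is low. Consider $H_i$ together with the observations in $\mathcal D_i$ that are made before the load first enters the interior of $H_i$. These data determine $A$. The conditional mean of such an observation is the same under $\Pr$ and $\mathbb Q$, except in a low stage, where the means differ by $3\eps$. The chain rule and the data processing inequality for relative entropy give
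\[
\frac{9\eps^2}{2}\sum_{k\in\mathcal D_i}\pi_k\ \ge\ \Pr(A)\log\frac1{\mathbb Q(A)}-\log2\ \ge\ \frac14\log R-\log2\ \ge\ \frac18\log R .
\]

In a stage of $\mathcal D_i$, the true cost is at most $a_i+\delta$, and its mean is $\lambda^k\ge a_i$. Hence $3\eps\pi_k\le\delta$, so $\pi_k\le1/(3m)$. The $h$ edges are independent and identically distributed. The probability that the stage is low for at least one of them is therefore $1-(1-\pi_k)^h\ge h\pi_k/2$. In that case $\Delta^k\ge3\eps-\delta>\eps$. Summing over $k\in\mathcal D_i$ and over $i$ proves the lemma.
\end{proof}

In each of the two constructions below, the level sequence is independent of the states and the noise of the staircase edges. We may thus condition on it and apply Lemma~\ref{lem:stair}. It suffices to show that the sequence dwells at every $i$ with probability at least an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
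Let $L=\min\{\lfloor m/2\rfloor,\lfloor1/(16\eps)\rfloor\}$, $h=m-L$ and $D=1$. Put the $h$ staircase edges in parallel with $L$ \emph{relay edges}. The costs of the relays do not depend on the load. They are determined by an independent variable $F\in\{2,\dots,L+1\}$ with
\[
\Pr(F>j)=\Big(\frac{1-a_1}{1-a_j}\Big)^2,\qquad1\le j\le L .
\]
Relay $j$ costs $1$ if $F\le j$, costs $a_j+\eta$ if $F=j+1\le L$, and costs $a_j$ otherwise. Here $\eta\in(0,\eps)$ is a small number chosen below.

The staircase edges carry less than half of the demand. The rest takes the relay with the least forecast, with ties broken by least index. The forecast of this relay is the level. The level sequence depends only on $F$ and on the noise of the relays.

We condition on the event $F=L+1$, which has probability at least $1/4$. Let $u_f$ be the prior probability of $F=f$, multiplied by the likelihood ratio of $f$ to $L+1$ for the past observations. The weight $u_{L+1}$ is constant. For $f\le L$, a use of relay $j$ with noise $\xi$ multiplies $u_f$ by $\exp(d\xi-d^2/2)$. Here $d=0$ if $f>j+1$, $d=\eta$ if $f=j+1$, and $d=1-a_j$ if $f\le j$. The chosen relay maximizes
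\[
S_j=(1-a_j)\sum_{f>j}u_f-\eta\,u_{j+1}\one\{j<L\},
\]
because $S_j$ is proportional to one minus the forecast of relay $j$. We establish three facts.

Firstly, relay $L$ is used infinitely often with probability 1. Otherwise, some relay $j<L$ is used infinitely often. The strong law for martingales then gives $u_f\to0$ for all $f\le j+1$. The forecast of relay $j+1$ therefore has limit superior at most $a_{j+1}+\eta<a_j$. The forecast of relay $j$ is always at least $a_j$, which is a contradiction.

Secondly, the relays are first used in order, and with long delays. There is nothing to prove if $L=1$. Otherwise, the numbers $\sigma_j=(1-a_1)^2/(1-a_j)$ are strictly decreasing. Let $4\kappa$ be the least gap between them, and take $\eta\le\kappa$. Suppose that $i<L$ is the largest index used so far, with $i=0$ at the start. All $u_f$ with $f\ge i+2$ still have their prior values, so $S_j\in[\sigma_j-\eta,\sigma_j]$ for $j>i$. The next new relay is therefore $i+1$. Moreover, if $i\ge1$ and $u_{i+1}$ is within $\kappa$ of its prior value, then
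\[
S_i\ge\sigma_i-\kappa-2\eta>\sigma_{i+1}\ge S_{i+1}.
\]
Until relay $i+1$ is used, $u_{i+1}$ changes only by a factor $\exp(\eta\xi-\eta^2/2)$ at each use of relay $i$. Hence, if $\eta$ is small enough, then with probability at least $3/4$ every relay $i<L$ is used $2T_0$ times before relay $i+1$ is first used.

Thirdly, consider the test ``relay $i$ is used and its forecast exceeds $a_i+\delta/2$''. When $F=L+1$, each selected error is below $-\delta/2$. By Lemma~\ref{lem:cal}, the conditional probability that one of these $L$ tests selects $T_0$ stages is at most $16LR^{-4}\le1/4$.

With conditional probability at least $1/2$, the delays occur and each of these tests selects fewer than $T_0$ stages. Let $k_i$ be the stage of the $2T_0$-th use of relay $i$. Only the relays $j\le i$ are used up to $k_i$, which gives (D1). Up to $k_i$, the level is below $a_i+\delta$ only when relay $i$ is used. Since $2T_0\le\sqrt R$ for large $C_1$, (D2) holds. The third fact gives (D3). Lemma~\ref{lem:stair} now proves the claim, with $B\le6mLR$.
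\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We build a network that amplifies a very small cost. Let $J$ be the least integer such that $\eta:=2^{-J}$ satisfies $\sqrt\eta\le\delta/(4T_0)$. Then $J\le C\log(m/\eps)$. Let $L=\lfloor1/(16\eps)\rfloor$ and $h=m-10J-3$. The hypothesis on $m$, with a large enough constant, gives $h\ge m/2$.

\emph{The network.} Take node-disjoint paths $P_0,\dots,P_J$. The path $P_0$ is one edge with constant cost $\eta X$, where $X$ is uniform on $\{0,1\}$ and independent of the staircase edges. For $j\ge1$, let $d_j=2^{J-j+2}$. The path $P_j$ has two edges, each with the known cost function $w\mapsto\min\{1,\max\{0,w-d_j+1\}\}$.

For each $j\geq1$ and each edge $f$ of $P_j$, create a new origin and a new destination with demand $d_j$. Add four edges of cost zero: two from the origin to the first nodes of $f$ and $P_{j-1}$, and two from the last nodes of $f$ and $P_{j-1}$ to the destination. This pair has exactly two routes, one through $f$ and one through $P_{j-1}$. A final pair has demand 1. It is joined to the ends of $P_J$ by two edges of cost zero, and it is also connected directly by the $h$ staircase edges. There are $m$ edges in total, and $D\le2^{J+3}$. Thus $B\le(m/\eps)^C$.

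\emph{The equilibrium.} Let $\lambda=\Pr(X=1\mid\F^k)\in(0,1)$ and $x_j=2^{j-J}\lambda$. Load the staircase edges at level $\lambda$. Send the rest of the final demand through $P_J$, and denote this amount by $2y_{J+1}$. For $j=J,\dots,1$, define
\[
y_j=2y_{j+1}+1-x_{j-1}.
\]
We have $y_j>0$ and $y_j+1\le2(y_{j+1}+1)$, so $y_j<d_j$. Each of the two pairs created for $P_j$ sends $y_j$ through $P_{j-1}$, and the remaining $d_j-y_j$ through its own edge of $P_j$. Each edge of $P_j$ then has load $d_j-y_j+2y_{j+1}=d_j-1+x_{j-1}$, and hence cost $x_{j-1}$. It follows that $P_j$ has forecast $x_j$ for every $j\geq0$. Every pair is indifferent between all its routes, so this is an equilibrium.

\emph{The level sequence.} The edge $P_0$ is always used, and it is the only edge that is informative about $X$. Condition on $X=0$. The log-odds of $\lambda^k$ start at $0$ and have independent increments $\eta\xi-\eta^2/2$. After $T=100\eta^{-2}$ observations, they have law $N(-50,100)$. Also, the probability that one of the first $T$ noise terms exceeds $\eta^{-1/2}$ in absolute value is at most $2T\exp(-1/(2\eta))\le1/4$. Hence, with probability at least $1/2$, the level falls from $1/2$ to below $1/4$ within $T$ steps, each of size at most $\sqrt\eta$.

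On this event, let $k_i$ be the last stage before the level first falls below $a_i$. Then (D1) holds. Since $k_i\le T\le C(m/\eps)^{12}\log^4R\le\sqrt R$ for large $C_1$, so does (D2). Crossing $[a_i,a_i+\delta/2]$ with steps of size at most $\delta/(4T_0)$ requires at least $T_0$ stages inside this interval, which is (D3). Lemma~\ref{lem:stair} completes the proof.
\end{proof}

The first example explains the factor $m^2$. Each newly tried edge moves the other edges to unfamiliar loads, and their errors then tend to occur in different stages. It also shows why Theorem~\ref{thm:main} cannot bound the date of the last error. If $L\ge2$ and $\eta\to0$, the first use of relay 2 is postponed beyond any fixed date with probability tending to one, given $F=L+1$. Meanwhile $m$, $B$ and $\eps$ do not change, and the expected number of later errors stays bounded away from zero.

The second example shows why Lemma~\ref{lem:cycle} needs a single origin-destination pair. With many pairs, a very small change in one forecast can move an equilibrium cost across a constant range.

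\section{Concluding Remarks}\label{sec:conclude}

We have bounded the expected number of stages that myopic Bayesian travelers spend away from a rest point, uniformly over priors on bounded, nondecreasing, Lipschitz costs. Among bounds that are polynomial in the size of the network and in $\log B$, the optimal exponent of $1/\eps$ under symmetric information is two for a single origin-destination pair and three in general. Private information adds a term of order $n^2B/\eps^2$, and finitely many probes make learning approximately complete.

Several questions remain. On general networks with one origin-destination pair, our upper and lower bounds differ by a factor $n\log(1/\eps)$. We have not shown that the term due to private information is tight. We also do not know the optimal exponent for a fixed number of pairs greater than one. Finally, our analysis assumes that the state is drawn from the common prior and that the loads are published. It would be useful to know what survives when either assumption fails.

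\end{document}
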